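\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[numbers]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S^{p-1}}
\newcommand{\T}{\mathbb T}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Fc}{\mathcal F_c(\R^p)}
\newcommand{\Vp}{\mathcal V_p}
\newcommand{\I}{\mathrm I}
\newcommand{\dif}{\,\mathrm d}
\newcommand{\Cae}{C^0_{\mathrm{ae}}}

\title{Simplicial depths for fuzzy random variables without symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

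\begin{abstract}
Gonz\'alez-De La Fuente, Nieto-Reyes and Ter\'an showed that their two main simplicial depths for fuzzy sets decrease from the deepest point when the fuzzy random variable is $F$-symmetric and its support functionals are continuously distributed. We replace these hypotheses by a weaker condition and prove converses. In any dimension and for any distribution, the modified simplicial depth is monotone if and only if there is a support median at which almost all support functionals have their only possible atom. Monotonicity then holds for every metric $\rho_r$, including $\rho_1$. For the simplicial depth, the same condition gives monotonicity from that median, and it is necessary under two-sided density bounds. We also determine the invariance group of each depth, which corrects part of the original theorem, and give a treatment of ties under which continuity is not needed.
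\end{abstract}

\section{Introduction}

A fuzzy datum is a membership function on $\R^p$, and such functions have no natural total order. Statistical depth supplies a ranking instead, from the center of a distribution outwards. Following Liu's work on simplicial depth \cite{Liu}, Zuo and Serfling \cite{ZS} asked four things of a depth function: affine invariance, maximality at a center of symmetry, monotonicity from the deepest point and vanishing at infinity. Monotonicity is the requirement that makes the ranking center-outward. If it fails, one can gain depth by moving away from the center.

Gonz\'alez-De La Fuente, Nieto-Reyes and Ter\'an formulated fuzzy versions of these requirements in \cite{GNT1}. In \cite{GNT2} they introduced the modified simplicial depth $D_{mS}$, which averages over directions, and the simplicial depth $D_{FS}$, which takes the worst direction. Their main result \cite[Theorem 5.2]{GNT2} concerns $F$-symmetric fuzzy random variables whose support functionals are all continuously distributed. For these, it asserts that both depths are affine invariant (P1), maximal at the center (P2), monotone along rays (P3a) and monotone for the metrics $\rho_r$ with $1<r<\infty$ (P3b). Both hypotheses are restrictive. Symmetry excludes the model simulated in \cite{GNT2}, and continuity excludes every empirical distribution.

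The closest later work is \cite{GNT3}, where support medians are defined. For $p=1$ and continuous variables, it identifies the deepest elements of $D_{mS}$ and $D_{FS}$ with the support medians. It also shows by examples that an atom can displace the deepest element, and that support medians need not exist when $p=2$. Other fuzzy depths are studied in \cite{GNT4,GNT5}. To our knowledge, the monotonicity statement of \cite{GNT2} has not been extended, and no necessary condition for it is known.

In this paper we call a support median \emph{regular} if almost no support functional has an atom away from it. Our results are the following.
\begin{itemize}
\item For an arbitrary fuzzy random variable, $D_{mS}$ is monotone from a fuzzy set if and only if that set is a regular median. Properties P3a and P3b for the different $\rho_r$, $1\le r<\infty$, are all equivalent (Theorem \ref{thm:mS}).
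\item $D_{FS}$ is monotone, in all these senses, from every regular median. Under density bounds, which hold after adding any amount of independent Gaussian noise, it is monotone from no other fuzzy set (Theorem \ref{thm:FS}).
\item $D_{FS}$ is always affine invariant. In contrast, whatever the distribution, $D_{mS}$ is invariant exactly under similarities. Thus the assertion P1 for $D_{mS}$ in \cite{GNT2} is valid only when $p=1$ (Theorem \ref{thm:P1}).
\item After a change in the treatment of ties, which has no effect on continuous variables, a support median is all that is needed. For $p=1$ no hypothesis remains (Theorem \ref{thm:ties}).
\end{itemize}

The sufficiency statements refine the unimodality argument of \cite{GNT2}, which is based on \cite{LSLG}. See \cite{CC,NGOH} for related facts on integrated depths of functional data. The main work lies in the converses. A support function must be sublinear in the direction and monotone in the level, so it cannot in general be altered near a single point. We localize instead by sending most of its values to infinity, where they contribute no depth. For $D_{FS}$ this alone would give depth zero, and we use a chain of level sets on several scales to control where the infimum is attained.

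Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:windows} introduces regular medians and the localizing fuzzy sets. The main theorems are stated in Section \ref{sec:properties}. Section \ref{sec:empirical} deals with empirical distributions, and Section \ref{sec:discussion} discusses what remains open. The proofs are collected in Section \ref{sec:proofs}.

\section{Notation and preliminaries}\label{sec:prelim}

We write $\Fc$ for the class of functions $A:\R^p\to[0,1]$ whose levels $A_\alpha=\{x:A(x)\ge\alpha\}$, $0<\alpha\le1$, and closed support $A_0$ are non-empty, compact and convex. Its elements are called fuzzy sets. The indicator function of $K$ is $\I_K$, the unit sphere is $\Sp$ and the closed unit ball is $\Ball$. Let $\Vp$ be the uniform probability on $\Sp$ and $\nu$ the Lebesgue measure on $[0,1]$. Put
\[
\T:=\Sp\times[0,1],\qquad \mu:=\Vp\otimes\nu .
\]
Points of $\T$ are written $e=(u,\alpha)$, and `almost everywhere' on $\T$ refers to $\mu$.

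The support function of $A$ is $s_A(u,\alpha):=\max_{x\in A_\alpha}\langle u,x\rangle$. It is continuous in $u$. In $\alpha$ it is non-increasing, left continuous on $(0,1]$ and right continuous at $0$. A uniformly bounded family $(K_\alpha)_{0<\alpha\le 1}$ of non-empty compact convex sets with $K_\alpha=\bigcap_{\alpha'<\alpha}K_{\alpha'}$ is the family of levels of a fuzzy set. For these facts see \cite{DK}.

\subsection{Arithmetics and metrics}

Sums, multiples and linear images are taken level by level. For $\tau\ge0$ and a non-singular matrix $M$,
\begin{equation}\label{eq:support}
s_{A+\tau B}=s_A+\tau s_B,\qquad
s_{MA}(u,\alpha)=\|M^Tu\|\,s_A\Big(\frac{M^Tu}{\|M^Tu\|},\alpha\Big).
\end{equation}
For $r\in[1,\infty)$, the metric $\rho_r$ is given by $\rho_r(A,B):=\|s_A-s_B\|_{L^r(\mu)}$.

\subsection{Fuzzy random variables}

Let $L^0[\Fc]$ be the class of fuzzy random variables $\X$ in the sense of Puri and Ralescu \cite{PR}. The map $(\omega,e)\mapsto s_{\X(\omega)}(e)$ is jointly measurable (see \cite[Section 8]{GNT2}). The real random variables $s_\X(e)$ are the \emph{support functionals}, and $F_e$ is the distribution function of $s_\X(e)$. We set $\|\X\|:=\max_{x\in\X_0}\|x\|$. Three subclasses will appear.
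\begin{itemize}
\item $\Cae[\Fc]$: the function $F_e$ is continuous for almost every $e$.
\item $C^0[\Fc]$: the function $F_e$ is continuous for every $e$. This is the class used in \cite{GNT2}.
\item $C^+[\Fc]$: for each $R>0$ there are constants $0<\underline c_R\le\overline c_R<\infty$ with
\begin{equation}\label{eq:density}
\underline c_R\,(t'-t)\le F_e(t')-F_e(t)\le\overline c_R\,(t'-t)\qquad(e\in\T,\ -R\le t\le t'\le R).
\end{equation}
\end{itemize}
Let $\X$ be arbitrary, $\varepsilon>0$, and let $\xi$ be an independent standard normal vector. Then $\X+\I_{\{\varepsilon\xi\}}\in C^+[\Fc]$. Indeed, its support functionals have the densities $t\mapsto\mathrm E\,\varphi_\varepsilon(t-s_\X(e))$, where $\varphi_\varepsilon$ is the $N(0,\varepsilon^2)$ density. On $[-R,R]$ these lie between $\mathrm E\,\varphi_\varepsilon(R+\|\X\|)>0$ and $\varphi_\varepsilon(0)$.

The variable $\X$ is \emph{$F$-symmetric} about $U\in\Fc$ if $s_\X(e)$ is symmetrically distributed about $s_U(e)$ for every $e$ \cite{GNT1}. A fuzzy set $A$ is a \emph{support median} of $\X$ if $s_A(e)$ is a median of $s_\X(e)$ for every $e$ \cite[Definition 3.1]{GNT3}. A center of $F$-symmetry is a support median. When $p=1$, every $\X$ has a support median, for instance Grzegorzewski's median; see \cite[Section 3]{GNT3} and \cite{Grz,SGCV}.

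\subsection{Simplicial depths and their desirable properties}

The probability that $t$ lies between the smallest and the largest of $p+1$ independent copies of $s_\X(e)$ is
\[
\phi_e(t):=1-\Prob(s_\X(e)<t)^{p+1}-\Prob(s_\X(e)>t)^{p+1}.
\]
With $\Psi_A(u):=\int_0^1\phi_{u,\alpha}(s_A(u,\alpha))\dif\nu(\alpha)$, the two depths of \cite{GNT2} are
\begin{equation}\label{eq:depths}
D_{mS}(A;\X)=\int_{\Sp}\Psi_A\dif\Vp,\qquad D_{FS}(A;\X)=\inf_{u\in\Sp}\Psi_A(u).
\end{equation}
If $t$ is not an atom of $s_\X(e)$, then $\phi_e(t)=g(F_e(t))$, where
\[
g(v):=1-v^{p+1}-(1-v)^{p+1},\qquad v\in[0,1].
\]
The function $g$ is symmetric about $1/2$ and strictly increasing on $[0,1/2]$, with $g(1/2)=1-2^{-p}$.

The following properties come from \cite{GNT1}. In all of them, the fuzzy sets range over the whole of $\Fc$.
\begin{itemize}
\item[\bf P1.] $D(MC+B;M\X+B)=D(C;\X)$ for all $B,C$ and all non-singular $M$.
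\item[\bf P2.] If $\X$ is $F$-symmetric about $U$, then $U$ maximizes $D(\cdot;\X)$.
\item[\bf P3a] {\bf at $A$.} $D((1-\lambda)A+\lambda C;\X)\ge D(C;\X)$ for all $C$ and all $\lambda\in[0,1]$.
\item[\bf P3b] {\bf at $A$, for a metric $d$.} $D(B;\X)\ge D(C;\X)$ whenever $d(A,C)=d(A,B)+d(B,C)$.
\end{itemize}
Each of the last two forces $A$ to be a deepest element, as one sees by taking $\lambda=0$ or $B=A$. We say that $D(\cdot;\X)$ \emph{satisfies} P3a, or P3b, if deepest elements exist and the property holds at all of them.

\section{Regular medians and windows in $\Fc$}\label{sec:windows}

The next notion will take the place of both symmetry and continuity.

\begin{definition}
A \emph{regular median} of $\X\in L^0[\Fc]$ is a support median $A$ such that, for almost every $e\in\T$, the variable $s_\X(e)$ has no atom other than $s_A(e)$.
\end{definition}

If $\X\in\Cae[\Fc]$, every support median is regular. In particular, the hypotheses of \cite[Theorem 5.2]{GNT2} provide a regular median. The following example shows that neither of them is needed for this.

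\begin{example}
Fix $K,L\in\Fc$ with $K\ne\I_{\{0\}}$. Let $Y$ be a positive continuous random variable with a median $y$, and put $\X=YK+L$. Since $s_\X=Ys_K+s_L$, the fuzzy set $yK+L$ is a support median. It is regular, because $s_\X(e)$ has an atom only if $s_K(e)=0$, and the atom is then $s_L(e)$. However, $\X$ is not $F$-symmetric unless $Y$ is symmetric. It is not in $\Cae[\Fc]$ if $s_K$ vanishes on a set of positive measure.
\end{example}

We now describe the localization device. A \emph{cap} is a set $N=\{u\in\Sp:\langle u,u^*\rangle\ge c\}$ with $u^*\in\Sp$ and $0<c<1$. A \emph{box} is a set $Q=N\times(\alpha_1,\alpha_2]$ with $N$ a cap and $0<\alpha_1<\alpha_2<1$. A fuzzy set $W$ is a \emph{window} for $Q$ if $s_W=0$ on $Q$ and $s_W\neq0$ almost everywhere outside $Q$.

\begin{proposition}\label{prop:window}
Every box has a window. Moreover, for all $\X\in L^0[\Fc]$ and $C,W\in\Fc$,
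\begin{equation}\label{eq:limit}
\lim_{\tau\to\infty}D_{mS}(C+\tau W;\X)=\int_{\{s_W=0\}}\phi_e(s_C(e))\dif\mu(e).
\end{equation}
\end{proposition}

That $D_{mS}$ need not vanish at infinity was observed in \cite[Example 5.3 and Proposition 5.4]{GNT2}. Proposition \ref{prop:window} turns this defect into a tool, since it recovers from $D_{mS}$ the contribution of any single box.

\section{Properties of $D_{mS}$ and $D_{FS}$}\label{sec:properties}

Our first theorem determines exactly when $D_{mS}$ is monotone.

\begin{theorem}\label{thm:mS}
Let $\X\in L^0[\Fc]$, $A\in\Fc$ and $D=D_{mS}$. The following are equivalent.
\begin{itemize}
\item[(a)] $A$ is a regular median of $\X$.
\item[(b)] P3b holds at $A$ for every $\rho_r$, $r\in[1,\infty)$.
\item[(c)] P3b holds at $A$ for some $\rho_r$, $r\in[1,\infty)$.
\item[(d)] P3a holds at $A$.
\end{itemize}
If $\X$ has a regular median, then the deepest elements are exactly the regular medians, and $D_{mS}(\cdot;\X)$ satisfies P2, P3a and P3b for every $\rho_r$, $r\in[1,\infty)$.
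\end{theorem}

The corresponding result for $D_{FS}$ is as follows.

\begin{theorem}\label{thm:FS}
Let $\X\in L^0[\Fc]$ and $D=D_{FS}$.
\begin{itemize}
\item[(i)] If $A$ is a regular median of $\X$, then (b), (c), (d) and P2 hold.
\item[(ii)] If $\X\in\Cae[\Fc]$ has a support median, then the deepest elements are exactly the support medians, and $D_{FS}(\cdot;\X)$ satisfies P2, P3a and P3b for every $\rho_r$, $r\in[1,\infty)$.
\item[(iii)] If $\X\in C^+[\Fc]$, then (a), (b), (c) and (d) are equivalent for every $A\in\Fc$.
\end{itemize}
\end{theorem}

In part (ii), a regular median alone would not be enough, because $D_{FS}$ may then have additional deepest elements.

\begin{example}
Let $p=1$ and $\X=\I_{[0,Y]}$ with $Y$ uniform on $[1,3]$. Then $\I_{[0,2]}$ is a regular median, of depth $1/2$. Let $A$ have levels $[0,2]$ for $\alpha\le1/2$ and $[1,2]$ above. Let $C$ have levels $[-1,2]$ for $\alpha\le1/2$ and $[0,2]$ above. Since $\phi_{-1,\alpha}=\I_{\{0\}}$, both $A$ and $C$ have depth $1/2$, while $\frac12A+\frac12C$ has depth $0$.
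\end{example}

We turn to invariance.

\begin{theorem}\label{thm:P1}
Let $\X\in L^0[\Fc]$. Then $D_{FS}$ satisfies P1. For a non-singular matrix $M$, the identity
\[
D_{mS}(MC+B;M\X+B)=D_{mS}(C;\X)
\]
holds for all $B,C\in\Fc$ if and only if $M$ is a multiple of an orthogonal matrix. Hence $D_{mS}$ satisfies P1 for every $\X$ if $p=1$, and for no $\X$ if $p\ge2$.
\end{theorem}

The proof of P1 in \cite{GNT2} uses the bijection $u\mapsto M^Tu/\|M^Tu\|$ of the sphere. It preserves infima, but in general it does not preserve $\Vp$. The same obstruction is known for multivariate depths that average over directions \cite{CMS}.

For fuzzy numbers, support medians always exist, so symmetry can simply be dropped.

\begin{corollary}\label{cor:line}
For every $\X\in\Cae[\mathcal F_c(\R)]$, both $D_{mS}$ and $D_{FS}$ satisfy P1, P2, P3a and P3b for every $\rho_r$, $r\in[1,\infty)$.
\end{corollary}

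This covers the simulation in \cite[Section 6.2]{GNT2}. There $s_\X(1,1)$ is the sum of independent normal and $\chi^2_1$ variables. Its third cumulant is $8$, so $\X$ is not $F$-symmetric.

In higher dimensions the condition is a real restriction, even for precise data. Recall that a random vector $Z$ is \emph{halfspace symmetric} if, for some $x$, every closed halfspace containing $x$ has probability at least $1/2$ \cite{ZS}.

\begin{corollary}\label{cor:vector}
Let $Z$ be a random vector giving probability zero to every hyperplane. Then $D_{mS}(\cdot;\I_{\{Z\}})$ satisfies P3a if and only if $Z$ is halfspace symmetric. The same is true of $D_{FS}$ if $\I_{\{Z\}}\in C^+[\Fc]$.
\end{corollary}

\begin{example}
Let $V$ be uniform on three unit vectors $v_1,v_2,v_3\in\R^2$ with sum zero. Put $Z=V+\varepsilon\xi$, with $\xi$ an independent standard normal vector. The variables $\langle v_j,Z\rangle$ have the same unique median $m$. A center $x$ of halfspace symmetry would satisfy $\langle v_j,x\rangle=m$ for each $j$, so that $m=0$. But $\Prob(\langle v_1,Z\rangle\le0)\to2/3$ as $\varepsilon\to0$. For small $\varepsilon$ there is therefore no support median, and neither depth is monotone from any fuzzy set, although $Z$ has a smooth positive density.
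\end{example}

\section{Empirical simplicial depths}\label{sec:empirical}

Theorem \ref{thm:mS} has a negative consequence for samples.

\begin{corollary}\label{cor:empirical}
If $\X$ takes two distinct values with positive probability, then $D_{mS}(\cdot;\X)$ fails P3a at every fuzzy set. In particular, this happens when $\X$ has a non-degenerate empirical distribution.
\end{corollary}

Here $D_{mS}$ is the functional \eqref{eq:depths} evaluated at the empirical distribution. The cause of the failure is that $\phi_e$ jumps upwards at each atom. Difficulties of this kind are well known for multivariate simplicial depth \cite{ZS}, and changing the treatment of boundary points is an idea of Burr, Rafalin and Souvaine \cite{BRS}. We use a different rule from theirs, obtained by applying $g$ to the univariate Tukey depth truncated at $1/2$.

\begin{definition}
Let
\[
\phi_e^*(t):=g\big(\min\{1/2,\ \Prob(s_\X(e)\le t),\ \Prob(s_\X(e)\ge t)\}\big).
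\]
We define $\Psi^*_A$, $D^*_{mS}$ and $D^*_{FS}$ as in \eqref{eq:depths}, with $\phi^*$ in place of $\phi$.
\end{definition}

\begin{theorem}\label{thm:ties}
Let $\X\in L^0[\Fc]$ and $D\in\{D_{mS},D_{FS}\}$.
\begin{itemize}
\item[(i)] If $\X\in\Cae[\Fc]$, then $D^*(\cdot;\X)=D(\cdot;\X)$.
\item[(ii)] If $\rho_r(A,C)=\rho_r(A,B)+\rho_r(B,C)$ for some $r\in[1,\infty)$, then
\[
D^*(B;\X)\ge D^*(C;\X)-\big[1-2^{-p}-D^*(A;\X)\big].
\]
\item[(iii)] If $\X$ has a support median, then the deepest elements of $D^*$ are exactly the support medians, and $D^*(\cdot;\X)$ satisfies P2, P3a and P3b for every $\rho_r$, $r\in[1,\infty)$.
\item[(iv)] If $D^*_{mS}(\cdot;\X)$ has property P3a at $A$, then $A$ is a support median.
\item[(v)] $D^*_{FS}$ satisfies P1, and so does $D^*_{mS}$ when $p=1$.
\end{itemize}
In particular, for $p=1$ both starred depths satisfy P1, P2, P3a and P3b for every fuzzy random variable.
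\end{theorem}

By (i) and (ii), even when a continuous variable has no support median, the violation of monotonicity from $A$ is at most the gap between $1-2^{-p}$ and the depth of $A$.

\section{Discussion}\label{sec:discussion}

The two hypotheses of \cite[Theorem 5.2]{GNT2} play different roles.
\begin{itemize}
\item Continuity only controls ties. For $D_{mS}$ it is needed exactly away from the median, and for the starred depths it is not needed at all.
\item Symmetry only provides a support median. This is automatic for $p=1$. For $p\ge2$ it cannot be avoided by $D_{mS}$ or $D^*_{mS}$, nor by $D_{FS}$ on $C^+[\Fc]$.
\end{itemize}
When $p\ge2$, Theorem \ref{thm:P1} gives a reason to prefer $D_{FS}$ to $D_{mS}$.

For $D_{mS}$ the characterization is complete. For $D_{FS}$ we have proved necessity only under \eqref{eq:density}. The argument uses unbounded tails and two-sided control of the densities, and we do not know whether the conclusion holds on all of $C^0[\Fc]$. Variables with bounded support are the natural next case.

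\section{Proofs}\label{sec:proofs}

We omit $\X$ from the notation for depths when no confusion can arise. The symbol $\kappa$ stands for either $\phi$ or $\phi^*$. By the joint measurability of $s_\X$, the map $(e,t)\mapsto\kappa_e(t)$ is measurable. Put $\theta(t):=(p+1)\Prob(\|\X\|\ge t)$, a non-increasing function which tends to $0$ at infinity.

\begin{lemma}\label{lem:kernel}
Let $e\in\T$ and $t\in\R$.
\begin{itemize}
\item[(i)] If $F_e(t-)\le v\le F_e(t)$, then $g(v)\le\phi^*_e(t)\le\phi_e(t)\le\theta(|t|)$.
\item[(ii)] The one-sided limits of $\kappa_e$ are $\kappa_e(t-)=g(F_e(t-))$ and $\kappa_e(t+)=g(F_e(t))$. If $t$ is an atom of $s_\X(e)$, then $\phi_e(t)$ is strictly larger than both. Otherwise $\phi_e(t)=\phi_e^*(t)$.
\item[(iii)] $\phi_e^*$ is quasi-concave. Its maximum is $g(1/2)$, attained exactly at the medians of $s_\X(e)$.
\item[(iv)] For every $C\in\Fc$, the infima of $\Psi_C$ and $\Psi_C^*$ over $\Sp$ equal their infima over any subset of full $\Vp$-measure.
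\end{itemize}
\end{lemma}

\begin{proof}
We have $\phi_e(t)=1-F_e(t-)^{p+1}-(1-F_e(t))^{p+1}$, while $\phi^*_e(t)$ is the maximum of $g$ on $[F_e(t-),F_e(t)]$. This gives (ii) and the first two inequalities in (i). For $t\ge0$,
\[
\phi_e(t)\le1-F_e(t-)^{p+1}\le(p+1)\Prob(s_\X(e)\ge t)\le\theta(t),
\]
and the case $t<0$ is symmetric. Part (iii) holds because a minimum of monotone functions is quasi-concave and $g$ is strictly increasing on $[0,1/2]$.

For (iv), fix $\alpha$ and put $Z_u:=s_\X(u,\alpha)-s_C(u,\alpha)$, which is continuous in $u$ at every sample point. By Fatou's lemma, $\Prob(Z_u<0)$ and $\Prob(Z_u>0)$ are lower semicontinuous in $u$. The number $\kappa_{u,\alpha}(s_C(u,\alpha))$ is a continuous function of these two probabilities, non-increasing in each. Hence it is upper semicontinuous in $u$. By Fatou's lemma again, so are $\Psi_C$ and $\Psi_C^*$. An upper semicontinuous function has the same infimum on every dense set, and sets of full measure are dense.
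\end{proof}

\begin{lemma}\label{lem:median}
If $s_A(e)$ is a median of $s_\X(e)$ for almost every $e$, then $A$ is a support median.
\end{lemma}

\begin{proof}
Let $S$ be the set of those $e$ for which both $\Prob(s_\X(e)\le s_A(e))$ and $\Prob(s_\X(e)\ge s_A(e))$ are at least $1/2$. Suppose that $e_n\in S$ and $s_C(e_n)\to s_C(e)$ for every fuzzy set $C$. Then $e\in S$, by Fatou's lemma. For almost every $\alpha$ we have $(u,\alpha)\in S$ for almost every $u$, and hence for every $u$, by continuity in $u$. These values of $\alpha$ are dense in $[0,1]$. Left continuity on $(0,1]$ and right continuity at $0$ now give $S=\T$.
\end{proof}

\begin{lemma}\label{lem:between}
Let $r\in[1,\infty)$. If $\rho_r(A,C)=\rho_r(A,B)+\rho_r(B,C)$, then $s_B$ lies between $s_A$ and $s_C$ almost everywhere. The equality holds when $B=(1-\lambda)A+\lambda C$ with $\lambda\in[0,1]$. Consequently, (b)$\Rightarrow$(c)$\Rightarrow$(d) for any function $D$.
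\end{lemma}

\begin{proof}
Put $f=s_B-s_A$ and $h=s_C-s_B$. Equality throughout
\[
\|f+h\|_r\le\big\||f|+|h|\big\|_r\le\|f\|_r+\|h\|_r
\]
forces $|f+h|=|f|+|h|$ almost everywhere, which is the first claim. For the second, $f=\lambda(s_C-s_A)$ and $h=(1-\lambda)(s_C-s_A)$ by \eqref{eq:support}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:window}]
Let $Q=N\times(\alpha_1,\alpha_2]$, where the cap $N$ has center $u^*$. The set
\[
K:=\{x\in\Ball:\langle u,x\rangle\le0\text{ for all }u\in N\}
\]
is compact and convex, and it contains $0$ and $-u^*$. Define $W$ by
\[
W_\alpha:=\Ball\ \ (\alpha\le\alpha_1),\qquad W_\alpha:=K\ \ (\alpha_1<\alpha\le\alpha_2),\qquad W_\alpha:=\{-u^*\}\ \ (\alpha>\alpha_2).
\]
On the first range of levels $s_W=1$. On the third, $s_W(u,\alpha)=-\langle u,u^*\rangle$, which is non-zero for almost every $u$. On the second, $s_W(u,\alpha)=0$ for $u\in N$. Since $N$ consists of the unit vectors of a closed convex cone, the separation theorem gives, for each $u\notin N$, some $x\in K$ with $\langle u,x\rangle>0$. Thus $W$ is a window for $Q$.

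Now let $W$ be arbitrary. Where $s_W(e)\ne0$, we have $|s_C(e)+\tau s_W(e)|\to\infty$. By Lemma \ref{lem:kernel}(i) and dominated convergence,
\begin{equation}\label{eq:limitJ}
\lim_{\tau\to\infty}\int_\T\kappa_e(s_{C+\tau W}(e))J(e)\dif\mu(e)=\int_{\{s_W=0\}}\kappa_e(s_C(e))J(e)\dif\mu(e)
\end{equation}
for every bounded measurable $J$. Taking $\kappa=\phi$ and $J=1$ gives \eqref{eq:limit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mS}]
\ \\
\emph{(a) implies (b).} Fix $e$ such that $s_\X(e)$ has no atom other than its median $a=s_A(e)$. By Lemma \ref{lem:kernel}, $\phi_e=\phi_e^*$ away from $a$, and $\phi_e(a)\ge\phi_e^*(a)=g(1/2)$. Hence $\phi_e$ is non-decreasing on $(-\infty,a]$ and non-increasing on $[a,\infty)$. If $B,C$ are as in P3b, Lemma \ref{lem:between} yields
\begin{equation}\label{eq:pointwise}
\phi_e(s_B(e))\ge\phi_e(s_C(e))\quad\text{for almost every }e.
\end{equation}
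Integration gives (b). The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) are in Lemma \ref{lem:between}.

\medskip
\emph{(d) implies a pointwise inequality.} We carry out this step and the next for both kernels, so let $D(C)=\int\kappa_e(s_C(e))\dif\mu(e)$ have property P3a at $A$. Fix $C\in\Fc$, $\lambda\in(0,1)$ and a box $Q$ with window $W$. Applying P3a to $C+\tau W$ gives
\[
D\big((1-\lambda)A+\lambda C+\lambda\tau W\big)\ge D(C+\tau W).
\]
Let $\tau\to\infty$. By \eqref{eq:limitJ},
\[
\int_Q\big[\kappa_e\big((1-\lambda)s_A(e)+\lambda s_C(e)\big)-\kappa_e(s_C(e))\big]\dif\mu(e)\ge0 .
\]
Up to null sets, the boxes include all sufficiently small balls around each point of $\Sp\times(0,1)$, for the maximum of the usual distances on the two factors. The measure $\mu$ is doubling for this metric. So Lebesgue's differentiation theorem \cite[Theorem 1.8]{Hei} shows that the integrand is non-negative almost everywhere.

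Apply this with $C=\X(\omega)$, for every $\omega$ and every rational $\lambda\in(0,1)$. By Fubini's theorem, for almost every $e$ the resulting inequalities hold for almost every $\omega$. Fix such an $e$ and write $a=s_A(e)$, $F=F_e$. There is then a Borel set $\Gamma\subseteq\R$ with $\Prob(s_\X(e)\in\Gamma)=1$ such that
\begin{equation}\label{eq:ray}
\kappa_e(a+\lambda(t-a))\ge\kappa_e(t)\qquad(t\in\Gamma,\ \lambda\in\mathbb Q\cap(0,1)).
\end{equation}

\medskip
\emph{$A$ is a support median.} Let $q(v):=\inf\{t:F(t)\ge v\}$. Then $F(q(v)-)\le v\le F(q(v))$, and $q(v)\in\Gamma$ for almost every $v\in(0,1)$. Suppose $F(a)<1/2$. Choose $v\in(F(a),1/2)$ with $t:=q(v)\in\Gamma$. Then $t>a$ and, by Lemma \ref{lem:kernel},
\[
\kappa_e(t)\ge g(v)>g(F(a))=\kappa_e(a+).
\]
This contradicts \eqref{eq:ray} as $\lambda\to0$. If $F(a-)>1/2$, choose $v\in(1/2,F(a-))$ instead. Then $t<a$ and $\kappa_e(t)>\kappa_e(a-)$, again a contradiction. So $a$ is a median, and $A$ is a support median by Lemma \ref{lem:median}.

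\medskip
\emph{$A$ is regular.} Now take $\kappa=\phi$. An atom $t\ne a$ would belong to $\Gamma$. Letting $\lambda\to1$ in \eqref{eq:ray}, we would find that $\phi_e(t)$ does not exceed one of its one-sided limits. This contradicts Lemma \ref{lem:kernel}(ii). Hence (d) implies (a).

\medskip
\emph{Deepest elements.} Let $A$ be a regular median. It is deepest by (d), and $s_A(e)$ maximizes $\phi_e$ for almost every $e$. If $A'$ is also deepest, then $\phi_e(a')=\phi_e(a)$ for almost every $e$, where $a=s_A(e)$ and $a'=s_{A'}(e)$. For almost every $e$ with $a'\ne a$, the point $a'$ is not an atom, so
\[
g(F_e(a'))=\phi_e(a')=\phi_e(a)\ge g(1/2).
\]
It follows that $F_e(a')=1/2$ and $\phi_e(a)=g(1/2)$. Since $\Prob(s_\X(e)<a)$ and $\Prob(s_\X(e)>a)$ are at most $1/2$, the last equality forces both to equal $1/2$. Thus $a'$ is a median and $s_\X(e)$ has no atom at all. With Lemma \ref{lem:median}, $A'$ is a regular median. Properties P3a and P3b therefore hold at every deepest element.

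\medskip
\emph{Property P2.} Let $\X$ have a regular median and be $F$-symmetric about $U$. For almost every $e$, the set of atoms of $s_\X(e)$ has at most one point and is symmetric about $s_U(e)$. So $U$ is a regular median, and hence deepest.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:FS}]
\ \\
\emph{Part (i).} If $B,C$ are as in P3b, then \eqref{eq:pointwise} gives $\Psi_B(u)\ge\Psi_C(u)$ for almost every $u$. By Lemma \ref{lem:kernel}(iv), $D_{FS}(B)\ge D_{FS}(C)$. This is (b), and (c) and (d) follow. As shown above, a center of $F$-symmetry is a regular median, which gives P2.

\medskip
\emph{Part (ii).} A support median $A$ is regular, hence deepest for both depths. Also $\Psi_A=g(1/2)$ almost everywhere, so $D_{FS}(A)=D_{mS}(A)=g(1/2)$. If $A'$ is deepest for $D_{FS}$, then $D_{mS}(A')\ge D_{FS}(A')=g(1/2)$. Thus $A'$ is deepest for $D_{mS}$, and it is a regular median by Theorem \ref{thm:mS}. Now apply (i).

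\medskip
\emph{Part (iii).} Let $\X\in C^+[\Fc]$ and suppose that $A$ is not a support median. It suffices to find $C\in\Fc$ and $\lambda\in(0,1)$ with $D_{FS}((1-\lambda)A+\lambda C)<D_{FS}(C)$.

Here $\phi_e=g\circ F_e$, and $s_\X(e)$ has a unique median $m(e)$, which is non-increasing in $\alpha$. For each $\alpha$, the map $(u,t)\mapsto F_{u,\alpha}(t)$ is continuous, because $s_\X(\cdot,\alpha)$ is continuous and there are no atoms. For $|t|\le\ell$, both $F_e(t)$ and $1-F_e(t)$ are at least $\underline c_{\ell+1}$. Hence
\begin{equation}\label{eq:beta}
\phi_e(t)\ge\beta(\ell):=g(\underline c_{\ell+1})>0\qquad(e\in\T,\ |t|\le\ell).
\end{equation}

\medskip
\emph{Step 1: a worst direction for the upper levels.} By Lemma \ref{lem:median}, $s_A\ne m$ on a set of positive measure. We can therefore fix $\varepsilon\in(0,1)$ such that, with
\[
H_B(u):=\int_\varepsilon^1\phi_{u,\alpha}(s_B(u,\alpha))\dif\nu(\alpha)\qquad(B\in\Fc),
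\]
the continuous function $H_A$ has minimum $h<(1-\varepsilon)g(1/2)$. Let $u_0$ attain it. Then
\[
\Delta(\alpha):=m(u_0,\alpha)-s_A(u_0,\alpha)
\]
is non-zero on a subset of $(\varepsilon,1]$ of positive measure. Let $G$ be the fuzzy set with levels
\[
G_\alpha:=\{xu_0:\ m(u_0,1)\le x\le m(u_0,\alpha-)\},\qquad0<\alpha\le1.
\]
We have $s_G(u_0,\alpha)=m(u_0,\alpha)$ for all but countably many $\alpha$. Put $A^\sigma:=(1-\sigma)A+\sigma G$ for $\sigma\in[0,1]$, and choose $R>0$ with $A_0\cup G_0\subseteq R\Ball$. Since $|g'|\le p+1$, condition \eqref{eq:density} gives
\begin{equation}\label{eq:loss}
|H_{A^\sigma}(u)-H_A(u)|\le\Lambda\sigma\quad\text{for all }u,\sigma,\qquad\text{where }\Lambda:=2R(p+1)\overline c_R.
\end{equation}

\medskip
\emph{Step 2: a gain near $u_0$.} We claim that there are $\delta\in(0,\Lambda]$, $\sigma_0\in(0,1)$ and an open neighborhood $\mathcal U\ne\Sp$ of $u_0$ such that
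\begin{equation}\label{eq:gain}
H_{A^\sigma}(u)\ge H_A(u)+\delta\sigma\qquad(u\in\mathcal U,\ 0<\sigma\le\sigma_0).
\end{equation}
If not, there are $u_i\to u_0$ and $\sigma_i\downarrow0$ with
\[
\limsup_{i\to\infty}\ \frac{H_{A^{\sigma_i}}(u_i)-H_A(u_i)}{\sigma_i}\le0.
\]
This quotient is an integral over $\alpha\in(\varepsilon,1]$. By the mean value theorem and \eqref{eq:density}, its integrand has the form $g'(v_i)f_i\Delta_i$, where
\[
\Delta_i=s_G(u_i,\alpha)-s_A(u_i,\alpha),\qquad f_i\in[\underline c_R,\overline c_R],
\]
and $v_i$ lies between the values of $F_{u_i,\alpha}$ at $s_A(u_i,\alpha)$ and at $s_{A^{\sigma_i}}(u_i,\alpha)$. For almost every $\alpha$,
\[
\Delta_i\to\Delta(\alpha),\qquad v_i\to v(\alpha):=F_{u_0,\alpha}(s_A(u_0,\alpha)).
\]
The numbers $g'(v(\alpha))$ and $\Delta(\alpha)$ have the same sign, and they vanish together. The integrands are bounded by $\Lambda$. By Fatou's lemma, the lower limit of the quotient is at least
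\[
\underline c_R\int_\varepsilon^1g'(v(\alpha))\Delta(\alpha)\dif\nu(\alpha)>0 .
\]
This contradiction proves \eqref{eq:gain}.

\medskip
\emph{Step 3: construction of $C$.} For $u\ne u_0$, the unit vector $z=(u_0-u)/\|u_0-u\|$ satisfies $\langle u,z\rangle<0<\langle u_0,z\rangle$. By compactness of $\Sp\setminus\mathcal U$, there are unit vectors $z_1,\dots,z_n$ and $\eta>0$ such that $\langle u_0,z_j\rangle\ge\eta$ for all $j$, while each $u\notin\mathcal U$ has $\langle u,z_j\rangle<0$ for some $j$.

The order of the following choices matters. First put $\lambda:=\delta/(4\Lambda)$ and $\ell_0:=R$. For $j=1,\dots,n$ in turn, choose $\ell_j\ge\ell_{j-1}$ so large that
\begin{equation}\label{eq:ell}
\lambda\eta\ell_j>R,\qquad\theta(\lambda\eta\ell_j-R)\le\frac{\delta\,\beta(\ell_{j-1})}{8n\Lambda}.
\end{equation}
Next, choose $\sigma\in(0,\sigma_0]$ so small that the numbers
\[
w_j:=\frac{2\Lambda\sigma}{\beta(\ell_{j-1})},\qquad j=1,\dots,n,
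\]
have sum less than $\varepsilon$. Finally, choose $\ell_{n+1}\ge\ell_n$ with $\theta(\lambda\ell_{n+1}-R)\le\delta\sigma/4$. Write $\varepsilon_0=\varepsilon$ and $\varepsilon_j=\varepsilon_{j-1}-w_j$, and set
\[
C_\alpha:=\begin{cases}
(A^\sigma)_\alpha,&\varepsilon<\alpha\le1,\\
\operatorname{conv}\big(R\Ball\cup\{\ell_1z_1,\dots,\ell_jz_j\}\big),&\varepsilon_j<\alpha\le\varepsilon_{j-1},\quad j=1,\dots,n,\\
\ell_{n+1}\Ball,&0\le\alpha\le\varepsilon_n.
\end{cases}
\]
This family is bounded, nested and left continuous, so it defines a fuzzy set $C$.

\medskip
\emph{Step 4: comparison of the depths.} If $u\in\mathcal U$, then $\Psi_C(u)\ge H_{A^\sigma}(u)\ge h+\delta\sigma$ by \eqref{eq:gain}. If $u\notin\mathcal U$, take $j$ with $\langle u,z_j\rangle<0$. For $\alpha\in(\varepsilon_j,\varepsilon_{j-1}]$ we then have $R\le s_C(u,\alpha)\le\ell_{j-1}$. By \eqref{eq:beta} and \eqref{eq:loss},
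\[
\Psi_C(u)\ge h-\Lambda\sigma+w_j\beta(\ell_{j-1})=h+\Lambda\sigma\ge h+\delta\sigma.
\]
Therefore $D_{FS}(C)\ge h+\delta\sigma$.

Now let $B:=(1-\lambda)A+\lambda C$. On $(\varepsilon,1]$ its levels are those of $A^{\lambda\sigma}$, so \eqref{eq:loss} gives
\[
H_B(u_0)\le h+\Lambda\lambda\sigma=h+\delta\sigma/4.
\]
On $(\varepsilon_j,\varepsilon_{j-1}]$ we have $s_B(u_0,\alpha)\ge\lambda\eta\ell_j-R$. By Lemma \ref{lem:kernel}(i) and \eqref{eq:ell}, these $n$ intervals together contribute to $\Psi_B(u_0)$ at most
\[
\sum_{j=1}^nw_j\,\theta(\lambda\eta\ell_j-R)\le\delta\sigma/4.
\]
On $[0,\varepsilon_n]$ we have $s_B(u_0,\alpha)\ge\lambda\ell_{n+1}-R>0$, so this interval contributes at most $\delta\sigma/4$. Altogether,
\[
D_{FS}(B)\le\Psi_B(u_0)\le h+\tfrac34\delta\sigma<D_{FS}(C).
\]
Thus P3a fails at $A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:P1}]
Let $\gamma(u):=M^Tu/\|M^Tu\|$, a bijection of $\Sp$. By \eqref{eq:support}, $s_{MC+B}(u,\alpha)$ and $s_{M\X+B}(u,\alpha)$ are obtained from $s_C(\gamma(u),\alpha)$ and $s_\X(\gamma(u),\alpha)$ by the same strictly increasing affine map. Hence the function $\Psi$ of the pair $(MC+B,M\X+B)$ is $\Psi_C\circ\gamma$. This proves P1 for $D_{FS}$.

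The image of $\Vp$ under $\gamma$ is the law of the direction of a centered normal vector with covariance $M^TM$. Integration in polar coordinates shows that its density with respect to $\Vp$ is
\[
J(u)=|\det M|^{-1}\,\|(M^T)^{-1}u\|^{-p}.
\]
Consequently,
\begin{equation}\label{eq:difference}
D_{mS}(MC+B;M\X+B)-D_{mS}(C;\X)=\int_\T\phi_e(s_C(e))\,(J(u)-1)\dif\mu(e).
\end{equation}
If $M$ is a multiple of an orthogonal matrix, then $J=1$ and the difference vanishes.

Otherwise $J$ is continuous and non-constant with integral $1$, so $J>1$ on some cap $N$. Take a box $Q=N\times(\alpha_1,\alpha_2]$ and a window $W$ for it. Applying Lemma \ref{lem:kernel}(i) at the quantiles of $s_\X(e)$ gives $\mathrm E\,\phi_e(s_\X(e))\ge\int_0^1g(v)\dif v>0$ for every $e$. By Fubini's theorem, some value $C'=\X(\omega)$ satisfies
\[
\int_Q\phi_e(s_{C'}(e))\,(J(u)-1)\dif\mu(e)>0.
\]
By \eqref{eq:limitJ}, the difference \eqref{eq:difference} is positive for $C=C'+\tau W$ with $\tau$ large.
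\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:line}]
Since $p=1$, a support median exists, and it is regular because $\X\in\Cae[\mathcal F_c(\R)]$. Apply Theorems \ref{thm:mS}, \ref{thm:FS}(ii) and \ref{thm:P1}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:vector}]
The variable $\I_{\{Z\}}$ is in $C^0[\Fc]$. If $Z$ is halfspace symmetric about $x$, then $\I_{\{x\}}$ is a support median. Conversely, let $A$ be a support median and $x\in A_1$. For every $u$,
\[
\Prob(\langle u,Z\rangle\ge\langle u,x\rangle)\ge\Prob(\langle u,Z\rangle\ge s_A(u,1))\ge1/2,
\]
so $Z$ is halfspace symmetric about $x$. Now apply Theorems \ref{thm:mS} and \ref{thm:FS}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:empirical}]
The support functions of two distinct fuzzy sets differ on a set of positive $\mu$-measure. For $e$ in that set, $s_\X(e)$ has two atoms. So there is no regular median, and Theorem \ref{thm:mS} applies.
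\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ties}]
\ \\
\emph{Part (i).} We have $\phi_e=\phi_e^*$ for almost every $e$. Hence, for each $C$, $\Psi_C=\Psi^*_C$ almost everywhere. Integrate, or use Lemma \ref{lem:kernel}(iv).

\medskip
\emph{Part (ii).} By Lemmas \ref{lem:between} and \ref{lem:kernel}(iii), for almost every $e$,
\[
\phi_e^*(s_B(e))\ge\min\{\phi_e^*(s_A(e)),\phi_e^*(s_C(e))\}\ge\phi_e^*(s_A(e))+\phi_e^*(s_C(e))-g(1/2).
\]
Therefore $\Psi_B^*\ge\Psi_A^*+\Psi_C^*-g(1/2)$ almost everywhere on $\Sp$. Integration proves the claim for $D^*_{mS}$. Taking infima, with Lemma \ref{lem:kernel}(iv), proves it for $D^*_{FS}$.

\medskip
\emph{Part (iii).} We have $D^*_{FS}\le D^*_{mS}\le g(1/2)$. By Lemmas \ref{lem:kernel}(iii) and \ref{lem:median}, either depth equals $g(1/2)$ at $A$ if and only if $A$ is a support median. This identifies the deepest elements and gives P2. At such an $A$ the bracket in (ii) is zero, which gives P3b, and hence P3a.

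\medskip
\emph{Parts (iv) and (v).} Part (iv) is the case $\kappa=\phi^*$ in the proof of Theorem \ref{thm:mS}. For (v), the first paragraph of the proof of Theorem \ref{thm:P1} applies to $\Psi^*$ without change, and $\gamma$ preserves $\Vp$ when $p=1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BRS} M. A. Burr, E. Rafalin and D. L. Souvaine (2006). Simplicial depth: an improved definition, analysis, and efficiency for the finite sample case. In \emph{Data Depth: Robust Multivariate Analysis, Computational Geometry and Applications}, DIMACS Series 72, 195--209.

\bibitem{CC} A. Chakraborty and P. Chaudhuri (2014). The deepest point for distributions in infinite dimensional spaces. arXiv:1402.2786.

\bibitem{CMS} S. Cl\'emen\c con, P. Mozharovskyi and G. Staerman (2023). Affine invariant integrated rank-weighted statistical depth: properties and finite sample analysis. \emph{Electron. J. Stat.} 17, 3854--3892.

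\bibitem{DK} P. Diamond and P. Kloeden (1994). \emph{Metric Spaces of Fuzzy Sets: Theory and Applications}. World Scientific.

\bibitem{GNT1} L. Gonz\'alez-De La Fuente, A. Nieto-Reyes and P. Ter\'an (2022). Statistical depth for fuzzy sets. \emph{Fuzzy Sets and Systems} 443, 58--86.

\bibitem{GNT2} L. Gonz\'alez-De La Fuente, A. Nieto-Reyes and P. Ter\'an (2022). Simplicial depths for fuzzy random variables. arXiv:2207.12853. Statements and numbering refer to this preprint.

\bibitem{GNT3} L. Gonz\'alez-De La Fuente, A. Nieto-Reyes and P. Ter\'an (2023). Statistical depth and support medians for fuzzy data. arXiv:2310.13478.

\bibitem{GNT4} L. Gonz\'alez-De La Fuente, A. Nieto-Reyes and P. Ter\'an (2024). Projection depth and $L^r$-type depths for fuzzy random variables. \emph{Fuzzy Sets and Systems} 487, 108991.

\bibitem{GNT5} L. Gonz\'alez-De La Fuente, A. Nieto-Reyes and P. Ter\'an (2026). On the continuity of the Tukey depth function for fuzzy data. arXiv:2609.18322.

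\bibitem{Grz} P. Grzegorzewski (1998). Statistical inference about the median from vague data. \emph{Control and Cybernetics} 27, 447--464.

\bibitem{Hei} J. Heinonen (2001). \emph{Lectures on Analysis on Metric Spaces}. Springer.

\bibitem{Liu} R. Y. Liu (1990). On a notion of data depth based on random simplices. \emph{Ann. Statist.} 18, 405--414.

\bibitem{LSLG} S. L\'opez-Pintado, Y. Sun, J. K. Lin and M. G. Genton (2014). Simplicial band depth for multivariate functional data. \emph{Adv. Data Anal. Classif.} 8, 321--338.

\bibitem{NGOH} S. Nagy, I. Gijbels, M. Omelka and D. Hlubinka (2016). Integrated depth for functional data: statistical properties and consistency. \emph{ESAIM Probab. Stat.} 20, 95--130.

\bibitem{PR} M. L. Puri and D. A. Ralescu (1986). Fuzzy random variables. \emph{J. Math. Anal. Appl.} 114, 409--422.

\bibitem{SGCV} B. Sinova, M. \'A. Gil, A. Colubi and S. Van Aelst (2012). The median of a random fuzzy number. The 1-norm distance approach. \emph{Fuzzy Sets and Systems} 200, 99--115.

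\bibitem{ZS} Y. Zuo and R. Serfling (2000). General notions of statistical depth function. \emph{Ann. Statist.} 28, 461--482.

\end{thebibliography}

\end{document}
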